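# The Price of Fairness in Multi-Objective Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective bandits, the learner should keep its Pareto regret small while treating all Pareto optimal arms equally. For generalized linear rewards in dimension $d$, Lu et al. [2019] obtained $\tilde O(d\sqrt T)$ Pareto regret over $T$ rounds and left a fairness guarantee open. We determine the price of such a guarantee up to logarithmic factors. On convex arm sets, exact equal treatment in every round is compatible with $\sqrt T$ regret for any number of objectives, and the minimax rate is $d^2\sqrt T$. On a fixed convex set the extra factor $d$ is caused by having many objectives: with one objective, fairness is free. For $K$ arbitrary arms, the rate is $\sqrt{KT}$ if the arms are fixed, even when $d=3$, and $d\sqrt{KT}$ if they change adaptively. If the pull counts may be unbalanced by $U$, the rate over all finite arm sets is $dT/\sqrt U$. Hence every algorithm with $\tilde O(d\sqrt T)$ regret has almost linear imbalance on some instance.

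## 1 Introduction

In a bandit problem, a learner makes repeated decisions and sees only the outcome of the decision it made. Many applications judge an outcome by several criteria at once. Drugan and Nowé [2013] modeled this with vector rewards and gave the learner two goals. It should have small Pareto regret, which is the cumulative distance of its arms from the Pareto front. It should also be fair, which means sharing its pulls evenly among the Pareto optimal arms.

The second goal is what makes the problem multi-objective. Pareto regret is at most the ordinary regret in any one objective, so a learner with only the first goal can discard all objectives but one.

Lu et al. [2019] gave each arm a feature vector and each objective a generalized linear model (GLM). Their algorithm, MOGLB-UCB, has Pareto regret $\tilde O(d\sqrt T)$ however many arms there are. They supported its fairness by experiments and asked for a theoretical guarantee.

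The difficulty is that equal treatment takes away the learner's control over exploration. To reject a large group of arms, it must learn about an arm that dominates them. That arm may be rare, and it may not be pulled more often than any member of the group. We quantify this conflict with the following minimax rates, which omit logarithmic factors and hold in the ranges stated in Section 3.4.

| Arm sets | Requirement | Pareto regret |
|---|---|---|
| Arbitrary | None (known) | $d\sqrt T$ |
| Convex, fixed, one objective | Fair | $d\sqrt T$ |
| Convex, fixed or changing | Fair | $d^2\sqrt T$ |
| $K$ arms, fixed | Fair | $\sqrt{KT}$ |
| $K$ arms, changing | Fair | $d\sqrt{KT}$ |
| Finite of any size, fixed | Imbalance at most $U$ | $dT/\sqrt U$ |

Our main result is the third row. The $\sqrt{KT}$ lower bound suggests that fairness is hopeless with infinitely many arms, but convexity prevents this. Although the set of nearly optimal arms is not convex, we construct a map that moves all arms toward their dominators at once and loses only a constant fraction of volume. Uniform sampling therefore explores the dominators without ever favoring them.

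To our knowledge, these are the first minimax rates for equal treatment in multi-objective bandits with parameterized rewards. The same method gives the minimax rate for the meritocratic fairness of Joseph et al. [2016] with adaptive contexts.

## 2 Related Work

### 2.1 Parameterized Contextual Bandits

The rate $d\sqrt T$ is optimal for linear and logistic rewards [Dani et al., 2008; Abeille et al., 2021]. Filippi et al. [2010] attained it for GLMs, and Zhang et al. [2016] and Jun et al. [2017] did so with online updates. With two adaptively chosen arms per round, $\tilde O(\sqrt{dT})$ is attainable [Foster and Rakhlin, 2020]. Jin [2026] gives the linear rates for larger menus. Our results show that fairness costs a factor $\sqrt d$ even with two arms. This is related to the known widening of confidence intervals under adaptive designs [Lattimore, 2023].

### 2.2 Multi-Objective Bandits

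Pareto regret has been studied with similarity information [Turgay et al., 2018], adversarial rewards [Xu and Klabjan, 2023] and priors [Elahi et al., 2026]. Auer et al. [2016] and Kim et al. [2023] identify the Pareto front, and our rule for discarding arms is of the kind used in that literature. Guan and Xu [2026] ask whether multiple objectives make bandits harder, and call for a theory of fairness. Xu [2026] studies balanced sampling of Pareto optimal arms in the multi-armed model. We ask what features can and cannot do under this requirement.

### 2.3 Fair Bandits

Joseph et al. [2016] require, for one objective, that a worse arm never be more likely than a better one. They observed that a fair learner must certify its preferences, and our lower bounds build on that idea. For $K$ arms with linear rewards, Joseph et al. [2018] obtain $\tilde O(dK\sqrt T)$ regret. On convex sets they show that their requirement admits only instance-dependent guarantees. The requirement studied here protects only the nearly optimal arms, and admits a uniform guarantee.

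## 3 Fair Multi-Objective Generalized Linear Bandits

### 3.1 Notation

Superscripts index components, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_Z=\sqrt{x^\top Zx}$. A convex body is a compact convex set with nonempty interior. We write $\sigma$ for the uniform distribution on the unit sphere of $\mathbb R^n$, and $V_n$ for the volume of the unit ball. All rules are assumed measurable.

### 3.2 Learning Model

**Problem Formulation.** In round $t$ the learner is shown an arm set $\mathcal X_t\subset\mathbb R^d$, which is either finite or a convex body. As a function of the history and $\mathcal X_t$, it chooses a density $p_t$ with respect to counting measure or volume, respectively. It draws $x_t\sim p_t$ and observes $y_t\in\mathbb R^m$. Given the past and $x_t$, the component $y_t^i$ follows a GLM with mean $\mu_i(\theta_i^\top x_t)$.

The arm set is *fixed* if it does not depend on $t$, as in Lu et al. [2019]. Otherwise it is *changing*, and may depend on the history and the parameters.

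**Assumption 1.** Arms have norm at most 1, $\|\theta_i\|\le D$ with $D\ge1$, and $|y_t^i|\le R$.

**Assumption 2.** Each $\mu_i$ is continuously differentiable, with $0<\kappa\le\mu_i'\le L$ on $[-D,D]$.

We treat $D,R,\kappa,L$ as constants.

**Performance Metric.** An arm is Pareto optimal if no arm has at least its mean in every objective and a larger mean in one. These arms form the front $\mathcal O_t^*$.

**Definition 1 (Pareto regret).** Let $PR(T)=\sum_{t\le T}\Delta_t(x_t)$, where
$$\Delta_t(x)=\max_{z\in\mathcal X_t}\min_i\big(\mu_i(\theta_i^\top z)-\mu_i(\theta_i^\top x)\big).$$

We also use the linear gap $G_t(x)=\max_{z\in\mathcal X_t}\min_i\theta_i^\top(z-x)$. It satisfies $\kappa G_t\le\Delta_t\le LG_t$.

The front of a convex body usually has volume zero. We therefore protect all arms within the statistical resolution $\epsilon=T^{-1/2}$ of it.

**Definition 2 (Fairness).** Round $t$ is fair if $p_t(x)\ge p_t(z)$ for all $x,z\in\mathcal X_t$ with $\Delta_t(x)\le\epsilon$. A learner is $\delta$-fair if, on every instance under consideration, all rounds are fair with probability at least $1-\delta$.

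Thus the protected arms are treated identically, and no other arm is treated better. Our lower bounds for finite sets hold even if only $\mathcal O_t^*$ is protected. For a fixed finite set we also use a much weaker criterion, modeled on that of Drugan and Nowé [2013].

**Definition 3 (Imbalance).** Let $N_x$ be the expected number of pulls of $x$, and let $\bar N$ be its average over $\mathcal O^*$. The imbalance is $\frac12\sum_{x\in\mathcal O^*}|N_x-\bar N|$.

### 3.3 Algorithm

We keep the estimator of Lu et al. [2019]. Start from $\hat\theta_{1,i}=0$ and $Z_1=\max(1,\kappa/2)I$. Set $Z_{t+1}=Z_t+\frac\kappa2x_tx_t^\top$ and
$$\hat\theta_{t+1,i}=\arg\min_{\|\theta\|\le D}\ \tfrac12\|\theta-\hat\theta_{t,i}\|_{Z_{t+1}}^2+\big(\mu_i(\hat\theta_{t,i}^\top x_t)-y_t^i\big)x_t^\top\theta.\tag{1}$$
The next lemma combines their Theorem 1 and Corollary 1, whose proofs allow any adaptive choice of arms, with Lemma 11 of Abbasi-Yadkori et al. [2011].

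**Lemma 1.** There is a known $\gamma=O(d\log(mT))$ such that the widths $w_t(x)=\sqrt\gamma\|x\|_{Z_t^{-1}}$ have two properties. With probability at least $1-1/T$,
$$|(\hat\theta_{t,i}-\theta_i)^\top x|\le w_t(x)\quad\text{for all }x,i\tag{2}$$
holds in every round $t\le T$. Moreover, $\sum_tw_t(x_t)^2=O(d^2\log^2(mT))$ always.

MOGLB-UCB compares upper bounds with upper bounds, which can exclude a Pareto optimal arm. We instead compare
$$\ell_t^i(x)=\hat\theta_{t,i}^\top x-w_t(x),\qquad h_t^i(x)=\hat\theta_{t,i}^\top x+3w_t(x)+\epsilon/\kappa .$$
The factor 3 is larger than validity requires. It ensures that a sufficiently uncertain improvement of a retained arm is also retained.

**Algorithm 1** (parameter $\alpha\in[0,1]$). In round $t$:

1. Form $\mathcal A_t=\{x\in\mathcal X_t:\ \forall z\in\mathcal X_t\ \exists i,\ h_t^i(x)\ge\ell_t^i(z)\}$.
2. With probability $1-\alpha$, pull a uniform arm of $\mathcal A_t$. Otherwise pull a maximizer of $w_t$ over $\mathcal A_t$.
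3. Observe $y_t$ and update by (1).

The set $\mathcal A_t$ is closed and contains a relative neighborhood of a maximizer of $\ell_t^1$, so Step 2 is well defined.

### 3.4 Theoretical Guarantees

**Theorem 1.** Algorithm 1 has $\mathbb E\,PR(T)=O(d\sqrt{\chi T}\log(mT))$, where

- (a) $\chi=d^2$ if $\alpha=0$ and the arm sets are convex bodies;
- (b) $\chi=K$ if $\alpha=0$ and the arm sets have at most $K$ elements;
- (c) $\chi=1/\alpha$ if $\alpha>0$ and the arm sets are finite.

In (a) and (b) it is $1/T$-fair. In (c) its imbalance on a fixed set is at most $\alpha T+1$.

Two fixed settings allow better rates.

**Theorem 2.** There are $1/T$-fair learners with the following expected Pareto regret.

- (a) $\tilde O(\sqrt{KT})$ on a fixed set of $K\le T$ arms.
- (b) $\tilde O(d\sqrt T+d^4)$ on a fixed convex body, if $m=1$ and $\mu_1''$ is bounded.

The lower bounds use logistic rewards whose components are independent given the arm. Here $c>0$ is a small absolute constant, and $d$ exceeds an absolute constant except in Theorem 5(a). Each bound concerns the worst-case expected Pareto regret.

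**Theorem 3.** Let $d^{24}\le T\le e^{cd}$. There is a fixed convex body in $\mathbb R^d$ on which, with $m=\lfloor(d-1)/3\rfloor$ objectives, every $\frac1{10}$-fair learner has regret $\Omega(d^2\sqrt T/\log T)$.

**Theorem 4.** Consider changing sets of $K\ge2$ arms, and let $T\le e^{cd}$.

- (a) If $m=3$ and $T\ge Kd^2$, every $\frac1{10}$-fair learner has regret $\Omega(d\sqrt{KT})$.
- (b) Let $m=1$ and $T\ge K^2d^2$. Suppose that on every instance, with probability at least $\frac9{10}$, the learner never gives an arm a higher probability than a better arm. Then its regret is $\Omega(dK\sqrt T)$.

**Theorem 5.** Let $m=3$.

- (a) For $d=3$ and $100\le K\le T$, there is a fixed set of $K$ arms on which every $\frac1{10}$-fair learner has regret $\Omega(\sqrt{KT})$.
- (b) For $d^2\le U\le T/100$ and $T\le e^{cd}$, there is a fixed finite set on which every learner with imbalance at most $U$ for all parameters has regret $\Omega(dT/\sqrt U)$.

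**Remark.** Theorem 1(c) with $\alpha=(U-1)/T$ matches Theorem 5(b). So the best bound that regret and imbalance can share is $\tilde\Theta((dT)^{2/3})$. MOGLB-UCB has regret $O(d\sqrt T\log T)$ for $m=3$. For $d^3\le T\le e^{cd}$, its imbalance is therefore $\Omega(T/\log^2T)$ on some instance. Theorem 4(b) matches the rate of Joseph et al. [2018], whose interval-chaining algorithm can be run with the intervals of Lemma 1.

## 4 Analysis

### 4.1 Proof of Theorem 1

Fix a round in which (2) holds, and drop the index $t$.

**Lemma 2.** For all $x,z\in\mathcal X$:

1. If $G(x)\le\epsilon/\kappa$, then $x\in\mathcal A$.
2. If $x\in\mathcal A$, then $\min_i\theta_i^\top(z-x)\le4w(x)+2w(z)+\epsilon/\kappa$.
3. If $x\in\mathcal A$, $\min_i\theta_i^\top(z-x)\ge0$ and $w(z)\ge2w(x)$, then $z\in\mathcal A$.

*Proof.* By (2),
$$-2w(x)\le\ell^i(x)-\theta_i^\top x\le0,\qquad 2w(x)\le h^i(x)-\theta_i^\top x-\epsilon/\kappa\le4w(x).$$
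Substituting into the definition of $\mathcal A$ gives the first two claims. In the third, these inequalities give $h^i(z)\ge h^i(x)$ for every $i$. ∎

The first claim shows that $\mathcal A$ contains every arm with $\Delta\le\epsilon$, which proves fairness for $\alpha=0$. For general $\alpha$, the restriction of $p_t$ to $\mathcal O^*$ is a constant plus an atom of mass at most $\alpha$. By the triangle inequality, these rounds contribute at most $\alpha T$ to the imbalance. Failure of (2) contributes at most 1.

The next lemma is the geometric core of the proof. Parameterizing by a sum of gradient maps follows Alesker et al. [1999], and the conclusion resembles a measure contraction property [Ohta, 2007].

**Lemma 3.** Let $\mathcal X$ be a convex body in the unit ball, and let $\zeta>0$. There is a continuous map $\Phi:\mathcal X\to\mathcal X$ such that
$$\min_i\theta_i^\top(\Phi(x)-x)\ge G(x)-\zeta\quad\text{for all }x\in\mathcal X,\tag{3}$$
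and, for every $\lambda\in[0,1)$ and measurable $f\ge0$,
$$\int_{\mathcal X}f\big((1-\lambda)x+\lambda\Phi(x)\big)\,dx\le(1-\lambda)^{-d}\int_{\mathcal X}f(x)\,dx.\tag{4}$$

*Proof.* For $\eta>0$ and a standard Gaussian vector $g$, define
$$B(p)=\mathbb E\max_{x\in\mathcal X}(p+\eta g)^\top x,\qquad J(v)=\eta\log\sum_ie^{-\theta_i^\top v/\eta}+\frac\eta2\|v\|^2 .$$
The function $B$ is smooth and convex. Its gradient $z(p)$ is the expected maximizer, so $z(p)\in\mathcal X$ and
$$p^\top(x'-z(p))\le2\eta\,\mathbb E\|g\|\le2\eta\sqrt d\quad\text{for all }x'\in\mathcal X.\tag{5}$$
The function $J$ is smooth and strongly convex, so $v(p)=(\nabla J)^{-1}(-p)$ is a diffeomorphism of $\mathbb R^d$. The Jacobians of $z$ and $-v$ are symmetric matrices $H(p)\succeq0$ and $C(p)\succ0$.

For $r\in(0,1]$, let $F_r(p)=z(p)-rv(p)$. Its Jacobian $H+rC$ is positive definite, so it is an injective local diffeomorphism. It is proper because $z$ is bounded. Its image is then open and closed, so $F_r$ is a diffeomorphism of $\mathbb R^d$.

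Put $\Phi=z\circ F_1^{-1}$. The map $x\mapsto(1-\lambda)x+\lambda\Phi(x)$ equals $F_{1-\lambda}\circ F_1^{-1}$. It is injective, sends $\mathcal X$ into $\mathcal X$, and has Jacobian determinant
$$\frac{\det(H+(1-\lambda)C)}{\det(H+C)}\ge(1-\lambda)^d .$$
A change of variables proves (4).

Now let $x=F_1(p)\in\mathcal X$, so that $v(p)=\Phi(x)-x$. For every $x'\in\mathcal X$, convexity of $J$ and (5) give
$$J(x'-x)\ge J(v(p))-p^\top(x'-z(p))\ge J(v(p))-2\eta\sqrt d .$$
For $\|v\|\le2$ we have $0\le J(v)+\min_i\theta_i^\top v\le\eta(\log m+2)$. Hence (3) holds once $\eta(\log m+2+2\sqrt d)\le\zeta$. ∎

**Lemma 4.** If $\mathcal X$ is a convex body and $x$ is uniform on $\mathcal A$, then $\mathbb E\,G(x)\le\epsilon/\kappa+27d\,\mathbb E\,w(x)$.

*Proof.* Let $\lambda=1/(d+1)$, $x_\lambda=(1-\lambda)x+\lambda\Phi(x)$ and $f=w\mathbf 1_{\mathcal A}$. Take $x\in\mathcal A$ with $G(x)>\zeta$. By (3), $x_\lambda$ improves on $x$ in every objective. By the third claim of Lemma 2, either $w(x_\lambda)<2w(x)$ or $x_\lambda\in\mathcal A$. Since $w$ is a norm,
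$$\lambda w(\Phi(x))\le w(x)+w(x_\lambda)\le3w(x)+f(x_\lambda).$$
The second claim of Lemma 2, with $z=\Phi(x)$, now gives
$$G(x)\le\zeta+\epsilon/\kappa+4w(x)+2(d+1)\big(3w(x)+f(x_\lambda)\big).$$
This also holds if $G(x)\le\zeta$. By (4), $\int_{\mathcal A}f(x_\lambda)\,dx\le e\int_{\mathcal A}w$. Integrate over $\mathcal A$, let $\zeta\to0$, and use $4+2(d+1)(3+e)\le27d$. ∎

For a finite set, let $x\in\mathcal A$ and let $z$ attain the maximum defining $G(x)$. Then $G(z)=0$, so $z\in\mathcal A$ and
$$G(x)\le\epsilon/\kappa+4w(x)+2w(z)\le\epsilon/\kappa+6\max_{\mathcal A}w.\tag{6}$$
In cases (b) and (c), a widest arm is pulled with probability at least $1/\chi$. Writing $\mathbb E_t$ for expectation over the draw of $x_t$, we obtain in all three cases
$$\mathbb E_tG_t(x_t)\le\epsilon/\kappa+27\sqrt{\chi\,\mathbb E_tw_t(x_t)^2}.$$
Sum over $t$, and apply Cauchy–Schwarz and Lemma 1. Failure of (2) adds $O(1)$ to the expected regret. ∎

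### 4.2 Proof of Theorem 2

**(a)** Run Algorithm 1 with $\alpha=0$, empirical means in place of $\hat\theta_{t,i}^\top x$, and $\epsilon$ in place of $\epsilon/\kappa$. Use Hoeffding widths of order $\sqrt{\log(mKT)/\max(1,N_t(x))}$, where $N_t(x)$ counts past pulls. The first two claims of Lemma 2, and (6), then hold for the mean rewards. This gives fairness.

Every $z$ with $\Delta(z)=0$ is pulled with probability at least $1/K$ in each round. By Chernoff's bound, $w_t(z)=\tilde O(\sqrt{K/t})$ with high probability. Also $\sum_tw_t(x_t)=\tilde O(\sqrt{KT})$. Summing the first inequality of (6) proves the claim.

**(b)** We use two facts about a convex body $A$ whose uniform distribution has mean $\bar x$ and covariance $\Sigma$. With $\xi(x)=\Sigma^{-1/2}(x-\bar x)$ and $g$ standard Gaussian,
$$\sup_A\|\xi\|\le d+1,\qquad \mathbb E\sup_Ag^\top\xi=O(d\log^2(2d)).$$
The first is due to Kannan et al. [1995] and the second to Milman [2015].

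The learner works in phases $r=2D,D,D/2,\dots$. It holds a convex body $A\supseteq\{\Delta\le\epsilon\}$ on which $G\le r$, starting from $\mathcal X$. It always samples uniformly from $A$, and it stops updating $A$ once $r<8\epsilon/\kappa$.

Let $f(x)$ be either $\theta_1^\top x$ or $\mu_1(\theta_1^\top x)/\kappa$. In both cases $G\le\max f-f\le\Delta/\kappa$. Given an affine $\hat f$ with $\sup_A|\hat f-f|\le r/16$, the set $\{x\in A:\hat f(x)\ge\max_A\hat f-r/4\}$ satisfies the invariant for $r/2$. It remains to construct $\hat f$.

Draw $N$ arms, with $N$ at least a large multiple of $d^2\log(dT)$. By the matrix Chernoff bound, the empirical second moment of $(1,\xi)$ is at least $I/2$. Consequently, the supremum on $A$ of any affine function is $O(d)$ times its empirical root mean square. Let $c'$ be a small constant.

If $r>c'/d$, this gives $\sup_Aw=\tilde O(d^{3/2}/\sqrt N)$. The estimate (1) then suffices with $N=\tilde O(d^3/r^2)$. These phases cost $\tilde O(d^4)$ in total.

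If $r\le c'/d$, regress the rewards on $(1,\xi)$ by least squares and divide by $\kappa$. On $A$ the mean reward is within $O(r^2)$ of an affine function, so the bias is $O(dr^2)\le r/32$. Given the arms, the noise in the coefficients is $O(N^{-1/2})$-sub-Gaussian. Talagrand's comparison inequality bounds the supremum of such a linear process by its scale times the Gaussian width, plus a deviation term proportional to the radius [Vershynin, 2018, Section 8.6]. The two facts therefore bound the noise by $\tilde O(d/\sqrt N)$ uniformly on $A$. So $N=\tilde O(d^2/r^2)$ suffices, and the phase costs $\tilde O(d^2/r)$.

Sum these costs over $r\ge d/\sqrt T$. All later rounds cost $O(d\sqrt T)$ together. The logarithmic factors can be chosen to make the total failure probability at most $1/T$. ∎

### 4.3 Proof of Theorem 3

In our lower bounds only the first objective is unknown. Its index is $\theta_1^\top x_t=c_t+\rho\psi^\top u_t$. Here $\psi$ is a random unit vector in $\mathbb R^n$, $\rho$ is known, and $c_t,u_t$ are known functions of the arm. Up to the stopping times used below, the history depends on $\psi$ only through the rewards $y_t^1$. We bound the regret averaged over $\psi$.

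The first lemma is a standard combination of Fano's inequality with sequential prediction [Yang and Barron, 1999].

**Lemma 5.** Let $\mathcal H$ be the history up to a stopping time, and suppose $\mathbb E\sum\|u_t\|^2\le S$ over its rounds. Let $F$ be a set determined by $\mathcal H$ whose prior mass is always at most $q$. Then
$$\Pr(\psi\in F)\le\frac{\rho\sqrt S+\log2}{\log(1/q)}.$$

*Proof.* The negative log-likelihood of $y_t^1$ at index $c_t+\phi^\top u_t$ is convex in $\phi$, with gradient norm at most $\|u_t\|$. Online gradient descent from 0 with step $\eta$ has regret at most $\rho^2/(2\eta)+\frac\eta2\sum\|u_t\|^2$ against $\rho\psi$ [Zinkevich, 2003]. Its forecasts define a law $Q$ on histories that does not depend on $\psi$, and this regret equals $\log(dP_\psi/dQ)$. With $\eta=\rho/\sqrt S$ we get $I(\psi;\mathcal H)\le\mathbb E\log(dP_\psi/dQ)\le\rho\sqrt S$. Apply Fano's inequality. ∎

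Let $C_\psi=\{\omega:\|\omega\|=1,\ \psi^\top\omega<-1/2\}$. This cap is exponentially small. Nevertheless, it is expensive to name a large set that avoids it.

**Lemma 6.** There is $c_0\in(0,1)$ such that the following holds for large $n$ and $\psi\sim\sigma$. Let $E_t$ be a subset of the sphere determined by the first $t-1$ rounds. Let $q\ge e^{-c_0n}$, and let $\tau$ be the first $t\le T$ with $\sigma(E_t)\ge q$, or $T+1$ if there is none. Suppose that

1. $\Pr\big(\tau\le T,\ \sigma(E_\tau\cap C_\psi)>0\big)\le1/10$;
2. $\rho^2\,\mathbb E\sum_{t<\tau}\|u_t\|^2\le(c_0n/20)^2$.

Then $\Pr(\tau\le T)\le1/5$.

*Proof.* By concentration on the sphere, we can choose $c_0$ so that two sets at distance at least 1 cannot both have measure at least $e^{-c_0n}$. If $\tau\le T$, let $F$ consist of the unit vectors $\psi'$ for which $-\psi'$ is at distance at least 1 from the support of $\sigma|_{E_\tau}$. Otherwise let $F$ be empty. Then $\sigma(F)\le e^{-c_0n}$.

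The cap is open, and it consists of the points at distance less than 1 from $-\psi$. Hence $\sigma(E_\tau\cap C_\psi)=0$ implies $\psi\in F$. Lemma 5, applied to the first $\tau-1$ rounds, gives $\Pr(\psi\in F)\le1/10$. ∎

**The instance.** Over each point of the front we place a high-dimensional cone. Its apex is better than its base, except at the points in $C_\psi$. A fair learner must retain the bases, and their volume confines its pulls to relative height about $1/d$. This weakens the signal by a factor $d$.

Let $n=m$, and write $x=(s,\lambda,u,b)\in\mathbb R^n\times\mathbb R\times\mathbb R^n\times\mathbb R^{d-2n-1}$. Let $\mathcal X$ consist of the points with $\lambda\in[0,1]$ and $\|b\|\le1-\lambda$ for which some $s'$ satisfies
$$\|s'\|\le\lambda,\qquad\|s-s'\|\le1-\lambda,\qquad\|u-s'\|\le n^{-2}.$$
This is a convex body of radius less than 3. The choice $s'=\lambda s$ works whenever $\|s\|\le1$ and $\|u-\lambda s\|\le n^{-2}$. The actual arm set is $\mathcal X/3$. We compute $G$ on $\mathcal X$, so the logistic link gives $G/18\le\Delta\le G$.

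With $g=(n^{-2},-n^{-1},\dots,-n^{-1})$ and $\psi\sim\sigma$, set
$$\theta_1^\top x=g^\top s+\rho(\lambda/2+\psi^\top u),\qquad\theta_i^\top x=s^i\quad(2\le i\le n).$$
For a small constant $c_1$, take
$$\rho=\frac{c_1n^2}{\sqrt T\log T}\le n^{-10},\qquad\lambda_0=\frac{5\log T}{n}\le\frac14,\qquad W=n^{-2n}V_n^2V_{d-2n-1}.$$

**Step 1: deep arms are costly.** Call $x$ *deep* if $\|s\|\le1-n^{-6}$, and *shallow* otherwise. The vector $v=(2n^2,1,\dots,1)$ has $g^\top v\ge1$ and $\|v\|\le3n^2$. Comparing a deep arm with $(s+n^{-8}v/3,0,0,0)\in\mathcal X$ gives
$$G(x)\ge n^{-8}/3-2\rho\ge n^{-8}/6 .$$

**Step 2: most shallow arms are suboptimal and uninformative.** Write $s'=\lambda a$ and $s-s'=(1-\lambda)a'$ with $\|a\|,\|a'\|\le1$. Then $s'-\lambda s=\lambda(1-\lambda)(a-a')$ and $\lambda(1-\lambda)\|a-a'\|^2\le1-\|s\|^2$. Hence shallow arms satisfy
$$\|u-\lambda s\|\le n^{-2}(1+1/n).\tag{7}$$

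Define $v_s$ by $v_s^1=0$ and, for $i\ge2$, $v_s^i=1$ if $s^i\ge0$ and $v_s^i=2$ otherwise. Call a shallow arm *typical* if
$$\lambda\le\lambda_0,\qquad\psi^\top s\ge-1/8,\qquad v_s^\top s\le-1.$$
On the sphere, $s\mapsto v_s^\top s$ is $2\sqrt n$-Lipschitz and has mean at most $-\sqrt n/3$. By concentration, the last two conditions fail for an $e^{-\Omega(n)}$ fraction of directions. The $b$-section at height $\lambda$ has volume at most $(1-\lambda)^nV_{d-2n-1}$. Together with (7), this shows that for every $\psi$,
$$\operatorname{vol}\{\text{shallow, not typical}\}\le eW\big(e^{-n\lambda_0}+e^{-\Omega(n)}\big)\le6WT^{-5}.\tag{8}$$

A typical arm has $\|u\|\le2\lambda_0$. It also has $G\ge\rho/16$. To see this, put $r=\rho/16$ and $\tilde s=s+rv_s$. Then $\|\tilde s\|^2\le1-2r+4nr^2\le1$, so $(\tilde s,1,\tilde s,0)\in\mathcal X$. This arm gains at least $r$ in each objective $i\ge2$. By (7), its gain in the first objective is at least
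$$-2r+\rho\big[(1-\lambda)(\tfrac12+\psi^\top s)-2n^{-2}-2r\sqrt n\big]\ge-2r+\rho/4\ge r .$$

**Step 3: bases over the cap are protected.** Let $\Omega$ be the set of unit vectors with $\omega^1\ge1/n$, so $\sigma(\Omega)\ge1/3$. For $\omega\in\Omega$, let $Q_\omega$ consist of the arms $(r\omega,\lambda,u,b)$ with
$$1-1/T\le r\le1,\quad 0\le\lambda\le1/T,\quad\|u-\lambda r\omega\|\le n^{-2},\quad\|b\|\le1-\lambda .$$
We claim that $G\le\epsilon$ on $Q_\omega$ if $\omega\in C_\psi$.

Let $\beta=1/(n^2\omega^1)\in[n^{-2},n^{-1}]$. Give the first objective weight 1, and objective $i\ge2$ weight $1/n+\beta\omega^i\ge0$. The weighted sum is
$$\Lambda(x)=\beta\omega^\top s+\rho(\lambda/2+\psi^\top u).$$
The weights sum to at least 1, so $G\le\max_{\mathcal X}\Lambda-\Lambda$. Since $\|\beta\omega+\rho\psi\|\le\beta+\rho\psi^\top\omega+\rho^2/(2\beta)$, every arm satisfies
$$\Lambda\le\lambda\big(\|\beta\omega+\rho\psi\|+\rho/2\big)+(1-\lambda)\beta+\rho n^{-2}\le\beta+n^2\rho^2/2+\rho n^{-2}.$$
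On $Q_\omega$ we have $\Lambda\ge\beta-1/T-\rho n^{-2}$. The difference is at most $2\rho n^{-2}+n^2\rho^2/2+1/T\le\epsilon$, as claimed.

**Step 4: the learner cannot discard the bases.** Let $E_t$ be the set of $\omega\in\Omega$ such that $p_t<\sup p_t$ on a subset of $Q_\omega$ of positive measure in the coordinates $(r,\lambda,u,b)$. Define $\tau$ as in Lemma 6 with $q=1/6$. By Step 3, $E_t\cap C_\psi$ is empty in every fair round. So the first hypothesis of Lemma 6 holds.

For $t<\tau$ we have $\sigma(\Omega\setminus E_t)\ge1/6$. Integrating in polar coordinates, $p_t$ equals its supremum on a set of volume at least $\frac16\cdot\frac1T\cdot\frac1{2T}W$. Hence $p_t\le12T^2/W$. By (8), the arm $x_t$ is deep or typical with conditional probability at least $1-1/T$.

We may assume that the expected regret is at most $\rho T$, since otherwise the theorem holds. By Step 1, the expected number of deep pulls is then at most $108n^8\rho T\le108T/n^2$. Every arm has $\|u\|\le2$, so
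$$\mathbb E\sum_{t<\tau}\|u_t\|^2\le4\lambda_0^2T+4(1+108T/n^2)=O(Tn^{-2}\log^2T).$$
For small $c_1$ this is the second hypothesis of Lemma 6, and therefore $\Pr(\tau>T)\ge4/5$. Deep and typical arms both have $G\ge\rho/16$. The expected regret is thus $\Omega(\rho T)=\Omega(d^2\sqrt T/\log T)$. ∎

### 4.4 Proof of Theorem 4

The following arms are used here and in Section 4.5. Let $n=d-3$. *Base arms* have the form $\frac14(r,-r,0,0)$. *Probes* have the form $\frac14(1+r,1-r,1,\omega)$, where $\omega\in\mathbb R^n$ is a unit vector. Arms of the same kind have distinct values of $r\in[0,1/2]$. Set
$$\theta_1=(0,0,a,\rho\psi),\qquad\theta_2=e_1,\qquad\theta_3=e_2 .$$
Arms of the same kind are incomparable, and every probe beats every base arm by at least $1/8$ in objectives 2 and 3. Let $M$ be the maximum of $a+\rho\psi^\top\omega$ over the offered probes. Then:

- if $M<0$, all arms are Pareto optimal;
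- if $0<M\le1/2$, every base arm has $G\ge M/4$.

**(a)** Take $\psi\sim\sigma$, $\rho=c_0n\sqrt{K/T}/30$ and $a=\rho/2$. Each round offers $K-1$ base arms and one probe. Let $E_t$ be the set of probe directions for which $p_t$ would not be uniform, and define $\tau$ with $q=1/K$.

Before round $\tau$, the environment draws $\omega\sim\sigma$ independently. In round $\tau$ it draws $\omega$ from $E_\tau\cap C_\psi$ if that set has positive measure. All arms are then Pareto optimal and $p_\tau$ is not uniform, so the round is unfair. This gives the first hypothesis of Lemma 6.

Before $\tau$, the probe is pulled with conditional probability at most $2/K$. This gives the second hypothesis, so $\Pr(\tau>T)\ge4/5$.

In each round before $\tau$, with conditional probability at least $1-1/K-e^{-n/32}\ge1/3$, we have $\omega\notin E_t$ and $\psi^\top\omega\ge-1/4$. Then $M\ge\rho/4$, and a base arm is pulled with probability at least $1/2$. The regret is $\Omega(\rho T)=\Omega(d\sqrt{KT})$.

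**(b)** Take $n=d-1$, $\psi\sim\sigma$, $\rho=c_0n/(20\sqrt T)$ and $\theta_1=(K\rho,\rho\psi)$. Offer the arms $\frac12(j/K,(-1)^j\omega)$ for $j=1,\dots,K$. The index of arm $j+1$ minus that of arm $j$ is
$$\tfrac\rho2\big(1-2(-1)^j\psi^\top\omega\big).$$
Each adjacent pair is therefore strictly ordered one way if $\omega\in C_\psi$, and the opposite way if $-\omega\in C_\psi$. These two patterns do not depend on $\psi$, and a nonuniform $p_t$ violates at least one of them.

Let $E_t^+$ and $E_t^-$ be the sets of $\omega$ for which $p_t$ would violate the first and second pattern. Put $E_t=E_t^+\cup(-E_t^-)$ and $q=1/4$. The environment draws $\omega\sim\sigma$ before round $\tau$, and forces a violation in round $\tau$ if $\sigma(E_\tau\cap C_\psi)>0$. Since $\|u_t\|\le1$, Lemma 6 applies.

Before $\tau$, with conditional probability at least $1/3$, the density $p_t$ is uniform and $|\psi^\top\omega|\le1/8$. The average linear gap is then at least $\frac\rho2(\frac{K-1}2-\frac14)\ge\rho K/16$. The regret is $\Omega(\rho KT)=\Omega(dK\sqrt T)$. ∎

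### 4.5 Proof of Theorem 5

For an integer $B$, let $\mathcal H$ be the history up to the $B$-th probe pull or round $T$, whichever comes first. Let $\mathcal E$ be the event that probes are pulled fewer than $B$ times. It is determined by $\mathcal H$.

**(a)** Use $K-1$ base arms and one probe, and omit the $\omega$ block. Let $B=\lceil10T/K\rceil$ and $a=\pm B^{-1/2}$.

If $a<0$, all arms are Pareto optimal, so the expected number of probe pulls in fair rounds is at most $T/K$. Fairness and Markov's inequality give $\Pr(\mathcal E)\ge4/5$.

Logistic rewards with indices $r,r'$ have divergence at most $(r-r')^2/8$. The two laws of $\mathcal H$ thus have divergence at most $1/32$. By Pinsker's inequality, $\Pr(\mathcal E)\ge1/2$ when $a>0$. The regret in that case is $\Omega((T-B)/\sqrt B)=\Omega(\sqrt{KT})$.

**(b)** A cap $\{\omega:\omega^\top\omega'>1/2\}$ has measure at most $e^{-n/8}$. So there is a set $\mathcal C$ of $J=\lceil e^{n/8}\rceil$ unit vectors with pairwise inner products at most $1/2$. Let $\psi$ be uniform on $\mathcal C$, and put
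$$B=\lceil20U\rceil,\qquad\rho=\frac n{200\sqrt B},\qquad a=-\frac{3\rho}4 .$$
For signs $\xi:\mathcal C\to\{\pm1\}$, offer $JT$ base arms and one probe for each $\omega$ with $\xi(\omega)=1$. If $\xi(\psi)=-1$, all arms are Pareto optimal. If $\xi(\psi)=1$, then $M=\rho/4$. We choose $\xi$ so that these cases are hard to distinguish.

The posterior $\pi$ of $\psi$ given $\mathcal H$ depends only on the list of probe directions pulled and their first rewards. As a function of that list, it depends on neither $\xi$ nor the learner. There are at most $(2J)^{B+1}$ lists. Call $\omega$ *light* if $\pi(\omega)\le J^{-1/2}$. For independent uniform signs and a fixed list, Hoeffding's inequality shows that
$$\Big|\sum_{\omega\text{ light}}\pi(\omega)\xi(\omega)\Big|\le\frac1{10}\tag{9}$$
fails with probability at most $2e^{-\sqrt J/200}$. Since $B\le e^{cd}$, a union bound gives signs satisfying (9) for all lists. Fix them. The empty list gives $\Pr(\xi(\psi)=-1)\ge0.45$.

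The points that are not light have prior mass at most $J^{-1/2}\le e^{-n/16}$. By Lemma 5 with $S=B$, their expected posterior mass is at most $1/10$. Combining this with (9),
$$\big|\mathbb E[\xi(\psi)\mathbf 1_{\mathcal E}]\big|\le\mathbb E\big|\mathbb E[\xi(\psi)\mid\mathcal H]\big|\le1/5.\tag{10}$$

When $\xi(\psi)=-1$, the equal shares of all probes add up to at most one pull. The imbalance bound then limits the expected number of probe pulls to $U+1\le2U$. By Markov's inequality, $\Pr(\mathcal E,\ \xi(\psi)=-1)\ge0.9\cdot0.45$. By (10), $\Pr(\mathcal E,\ \xi(\psi)=1)\ge1/5$. On this event, at least $T-B\ge T/2$ pulls have $G\ge\rho/16$. The regret is $\Omega(\rho T)=\Omega(dT/\sqrt U)$. ∎

## 5 Conclusion and Future Work

Equal treatment of Pareto optimal arms cannot be added to the $\tilde O(d\sqrt T)$ guarantee for free. On an arbitrary fixed finite set it can remove the entire benefit of the features. On convex sets it costs a factor $d$ in the worst case, and uniform sampling from a slightly enlarged plausible front attains this rate.

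Three questions remain. For a fixed convex body we determine the rate with one objective and with $\Theta(d)$ objectives, but not in between. The lower bound of Theorem 3 needs a large polynomial horizon, which we have not optimized. Finally, our guarantee for convex sets is statistical: membership in $\mathcal A_t$ is decided by a convex program, but we do not know how to sample from $\mathcal A_t$ in polynomial time.
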